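\documentclass[11pt,a4paper]{article}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\qm}{q_{\max}}
\newcommand{\FF}{\mathcal F}
\begin{document}
\title{\bf Finding Pareto optimal course allocations with prerequisites and short ties under lexicographic preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the assignment of applicants to courses subject to capacities, compulsory prerequisites and corequisites, where applicants compare bundles of courses lexicographically. Cechl\'arov\'a, Klaus and Manlove showed that a Pareto optimal matching (POM) can be found in polynomial time if all preference lists are strict. They left open the case of lists with ties.

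We extend their theorem to ties. For fixed $k\ge1$ and $t\ge2$, if at most $k$ applicants have non-strict lists and no tie contains more than $t$ courses, then a POM in an instance of size $n$ can be found in time $O(n^{k\gamma_t+1}\log n)$, where
\[
\gamma_t=\max_{1\le j\le t}\frac{\log\binom tj}{\log(j+1)}=(1+o(1))\frac{t}{\log_2t}.
\]
The number of ties, the capacities and the number of applicants with strict lists are unrestricted. Under the Strong Exponential Time Hypothesis, the exponent $k\gamma_t+1$ is optimal for every such $k$ and $t$. If $k$ is unbounded, the problem is NP-hard even for $t=2$. For strict lists our algorithm improves the earlier running time, replacing a factor equal to the number of courses by the largest capacity of an applicant. The analysis rests on a sharp inequality for supermodular functions.
\end{abstract}

\section{Introduction}\label{s_intro}
When places on optional courses are distributed among students, a natural minimum requirement is Pareto optimality: it should be impossible to help one student without harming another. The usual way to achieve this is a \emph{sequential mechanism}, in which the students, or \emph{applicants}, take turns to choose courses in an order called a \emph{policy}. Cechl\'arov\'a et al.\ \cite{CEFMMP14} proved that this yields a Pareto optimal matching (POM) if preferences are strict and lexicographic, and every subset of a feasible bundle is feasible.

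Prerequisites violate the last condition. Cechl\'arov\'a, Klaus and Manlove \cite{CKM} dealt with them by letting an applicant choose a course and all its prerequisites at once. Their main algorithmic result \cite[Theorem 5]{CKM} is that, for strict lexicographic preferences, this mechanism, called {\sf SM-CAPR}, finds a POM in time $O(N+n_2(L+\Delta))$. Here $N$ is the total capacity of the applicants, $n_2$ is the number of courses, $L$ is the total length of the lists, and $\Delta$ counts immediate prerequisites over all applicants. They obtained the same bound when corequisites are also present.

\subsubsection*{Ties and prerequisites}
A student may well regard several courses as equally good. In the absence of prerequisites such \emph{ties} can be handled by augmenting paths, as shown by Krysta et al.\ \cite{KMRZ14} in the one-to-one case and by Cechl\'arov\'a et al.\ \cite{CEFMMM16} in the many-to-many case. Extending these results to prerequisites and corequisites is the second open problem in \cite{CKM}. Later work on lexicographic preferences has considered lower quotas \cite{CF17}, two-sided preferences \cite{BC22} and fairness with ties \cite{HMW24}, but we know of no progress on this problem.

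A difficulty arises even with one applicant. Two equally good courses may have different prerequisites, so the choice between them affects what she can afford further down her list. She faces a lexicographic version of the partially ordered knapsack problem, which in general is strongly NP-hard \cite{GJ79}. Even if all her ties have length two, there are exponentially many ways to break them.

\subsubsection*{Our contribution}
We show that few of these choices matter. Let $q(a)$ be the capacity of applicant $a$ and let $t_a$ be the length of her longest tie. Put $\qm=\max_aq(a)$, $t=\max_at_a$ and
\begin{equation}\label{e_Q}
Q=\prod_{a}(q(a)+1)^{\gamma_{t_a}},
\end{equation}
with $\gamma_t$ as in the abstract. Since $\gamma_1=0$, applicants with strict lists do not affect $Q$. Our main result, Theorem \ref{t_main}, gives a sequential mechanism that finds a POM under lexicographic preferences with ties, for any policy, in time
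\[
O\big((2^t+\qm)\,Q\,(L+\Delta)\big).
\]
For strict lists it specialises to {\sf SM-CAPR}, and the bound becomes $O(\qm(L+\Delta))$, where $\qm\le n_2$. The mechanism maintains at most $Q$ candidate matchings, and this number is attained. To prove the bound we show that, whenever an applicant has several best choices within a tie, the amounts of capacity that they leave satisfy an inequality of Kraft type (Lemma \ref{l_kraft}).

Suppose that at most $k$ applicants have non-strict lists, where $k\ge1$ and $t\ge2$ are fixed, and let $n=L+\Delta$. With a suitable policy the running time is $O(n^{k\gamma_t+1}\log n)$. We prove that, under the Strong Exponential Time Hypothesis, no algorithm for finding a POM has a smaller exponent, for any such $k$ and $t$ (Theorem \ref{t_lower}). This holds whichever POM the algorithm chooses to return, and even if the prerequisites are acyclic and common to all applicants.

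If $k$ is unbounded, finding a POM is NP-hard for ties of length two, with either prerequisites or corequisites (Theorem \ref{t_np}). However, any number of applicants with ties of any length can be accommodated at polynomial cost, provided that the courses they tie have no prerequisites (Corollary \ref{c_simple}). This case contains the settings of both \cite[Theorem 5]{CKM} and \cite{CEFMMM16}.

Section \ref{s_def} defines the model and Section \ref{s_np} proves NP-hardness. The mechanism is presented in Section \ref{s_alg} and the matching lower bounds in Section \ref{s_lower}. Section \ref{s_open} lists some open problems.

\section{Definitions and notation}\label{s_def}
\subsection{Course allocation with prerequisites and ties}
An instance of the \emph{Course Allocation problem with PRerequisites and Ties} ({\sc caprt}) has a set $A$ of applicants and a set $C$ of courses, with positive integer capacities $q(a)$ and $q(c)$. Each applicant $a$ has a set $P(a)\subseteq C$ of \emph{acceptable} courses, partitioned into non-empty \emph{ties} that are listed from best to worst. Her list is \emph{strict} if all these ties are singletons.

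She also has a digraph $D_a$ on $P(a)$, in which an arc $c\to c'$ means that she can take $c$ only together with $c'$. For $S\subseteq P(a)$, let $\cl_a(S)$ be the set of courses reachable from $S$ in $D_a$, including $S$ itself. Acyclic digraphs give the compulsory prerequisites of \cite{CKM}. We allow cycles, so a class of corequisites can be represented by a directed cycle. As in \cite{CKM}, the prerequisites of an acceptable course are acceptable.

\begin{defn}
A bundle $S\subseteq P(a)$ is \emph{feasible} for $a$ if $\cl_a(S)=S$ and $|S|\le q(a)$. A set $M\subseteq A\times C$ is a \emph{matching} if $M(a)=\{c:(a,c)\in M\}$ is feasible for each applicant $a$, and each course $c$ occurs in at most $q(c)$ pairs of $M$.
\end{defn}
A course $c$ that occurs in fewer than $q(c)$ pairs is \emph{undersubscribed}. Let $L=\sum_a|P(a)|$, let $\Delta_a$ be the number of arcs of $D_a$, and let $\Delta=\sum_a\Delta_a$. The \emph{size} of the instance is $n=L+\Delta$. We may assume that $q(a)\le|P(a)|$ and that each course is acceptable to someone, so $|A|$, $|C|$ and $N=\sum_aq(a)$ are at most $L$. A \emph{policy} is a sequence of applicants in which each $a$ occurs at most $q(a)$ times.

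\subsection{Lexicographic preferences}
We follow \cite{CEFMMM16}. If the ties of $a$ are $T_1,\dots,T_r$, she prefers $S$ to $S'$ when $(|S\cap T_1|,\dots,|S\cap T_r|)$ is lexicographically larger than the corresponding vector for $S'$. She is indifferent when the vectors are equal. A matching $M'$ \emph{dominates} $M$ if some applicant prefers her bundle in $M'$ and none prefers her bundle in $M$. A \emph{POM} is an undominated matching.

\subsection{Exponents and complexity hypotheses}
For $1\le j\le t$ define
\[
\gamma(t,j)=\frac{\ln\binom tj}{\ln(j+1)},\qquad\gamma_t=\max_{1\le j\le t}\gamma(t,j).
\]
Thus $\gamma_t=\log_2t$ for $t\le7$, while $\gamma_8=\log_328$. The sequence $\gamma_t$ is non-decreasing, and $\gamma_t=(1+o(1))t/\log_2t$. Indeed, $j=\lfloor t/2\rfloor$ gives the lower bound. For the upper bound, use $\gamma(t,j)\le j\log_2t$ when $j\le t/(\log_2t)^3$, and $\gamma(t,j)\le t/\log_2(j+1)$ otherwise.

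Running times refer to the unit-cost RAM. Let $s_w$ be the infimum of those $s$ for which the satisfiability of CNF formulae with $\nu$ variables and at most $w$ literals per clause can be decided in time $O(2^{s\nu})$. The \emph{Exponential Time Hypothesis} (ETH) asserts that $s_3>0$, and the \emph{Strong Exponential Time Hypothesis} (SETH) that $s_w\to1$ as $w\to\infty$ \cite{IP01}.

\section{Arbitrarily many applicants with ties}\label{s_np}
We begin by showing that some restriction on ties is needed. Ties are written in parentheses.

\begin{thm}\label{t_np}
Finding a POM in {\sc caprt} is NP-hard, even if $t=2$ and $\qm\le4$. This holds if the only dependencies are corequisites common to all applicants, and also if they are acyclic prerequisites common to all applicants.
\end{thm}
\begin{proof}
We reduce from the NP-complete problem {\sc exact 3-cover} \cite{GJ79}. We are given a set $X$ of size $3r$ and triples $X_i=\{x_{i1},x_{i2},x_{i3}\}\subseteq X$ for $1\le i\le m$, where we may assume $m>r$. The question is whether $r$ of the triples partition $X$.

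The elements of $X$ become courses of capacity 1. Add three courses $b_1,b_2,b_3$ of capacity $m-r$ that are corequisites of each other. Applicant $a_i$ has capacity 3 and the list
\[
P(a_i):\ (b_1\ x_{i1}),\ (b_2\ x_{i2}),\ (b_3\ x_{i3})\qquad(1\le i\le m).
\]
Her best feasible bundles are $X_i$ and $\{b_1,b_2,b_3\}$. So some matching gives everybody a best bundle if and only if $r$ of the triples are disjoint, that is, form an exact cover. Such a matching dominates every matching that lacks this property. Hence any POM reveals the answer.

For the second statement, drop the corequisites. Add a course $b_0$ of capacity $m-r$ with prerequisites $b_1,b_2,b_3$, and for each $i$ a course $u_i$ of capacity 1 with prerequisites $x_{i1},x_{i2},x_{i3}$. Give $a_i$ capacity 4 and put the tie $(b_0\ u_i)$ at the head of her list. Her best bundles are now $X_i\cup\{u_i\}$ and $\{b_0,b_1,b_2,b_3\}$, and the same argument applies.
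\end{proof}

\section{Finding a POM}\label{s_alg}
\subsection{The mechanism}
The next example shows that a tie cannot be resolved at the moment when it is reached.

\begin{example}
A single applicant has capacity 4 and the list $(c_1\ c_2),c_3,d_1,d_2,d_3$. Course $c_1$ requires $d_1$ and $d_2$, and $c_2$ requires $d_3$, so she can take only one of $c_1$ and $c_2$. If $c_3$ requires $d_1$ and $d_2$, she can obtain it only by choosing $c_1$, although $c_1$ uses more of her capacity. If instead $c_3$ requires $d_3$, she must choose $c_2$. \qed
\end{example}

Our mechanism, {\sf SM-CAPRT}, therefore keeps a list $\FF$ of \emph{candidate} matchings. Each \emph{step} processes one tie $T$ of one applicant $a$. For a candidate $M$, put
\[
R_a(M)=q(a)+1-|M(a)|\ge1.
\]
Let $E$ be the set of those $c\in T\setminus M(a)$ for which every course in $\cl_a(\{c\})\setminus M(a)$ is undersubscribed in $M$. Call $S\subseteq E$ \emph{affordable} if
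\[
f(S):=|\cl_a(S)\setminus M(a)|<R_a(M).
\]
Let $j(M)$ be the largest size of an affordable set, and let $v(M)=|M(a)\cap T|+j(M)$. The \emph{children} of $M$ are the sets $M\cup(\{a\}\times\cl_a(S))$, where $S$ is affordable and $|S|=j(M)$. In particular, if $j(M)=0$ then the only child is $M$ itself. A step replaces the candidates that maximise $v$ by their children and discards the others. The pseudocode is given in Algorithm \ref{alg}.

\begin{algorithm}[t]
\small
\caption{{\sf SM-CAPRT}}\label{alg}
\begin{algorithmic}[1]
\Require {\sc caprt} instance and a policy $\sigma$
\Ensure a POM
\State $\FF:=\{\emptyset\}$;
\For{{\bf each} entry $a$ of $\sigma$ in turn}
  \State gained $:=$ {\tt false};
  \While{$a$ has an unprocessed tie {\bf and not} gained}
    \State gained $:=$ \Call{Step}{$a$};
  \EndWhile
\EndFor
\For{{\bf each} $a\in A$, starting with those whose lists are strict}\label{line_rest}
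  \While{$a$ has an unprocessed tie}
    \State \Call{Step}{$a$};
  \EndWhile
\EndFor
\State \Return any member of $\FF$;
\Statex
\Function{Step}{$a$}
  \State $T:=$ best unprocessed tie of $a$; mark $T$ as processed;
  \State $\FF':=$ the members $M$ of $\FF$ that maximise $v(M)$;
  \State $\FF:=$ the children of the members of $\FF'$;
  \State \Return whether $j(M)>0$ for some $M\in\FF'$;
\EndFunction
\end{algorithmic}
\end{algorithm}

If all lists are strict, there is always exactly one candidate, and each turn is a turn of {\sf SM-CAPR}. If moreover each $a$ occurs $q(a)$ times in $\sigma$, the loop in line \ref{line_rest} assigns nothing, so the two mechanisms have the same output.

Fix an execution, and let $(a_1,T_1),\dots,(a_r,T_r)$ be the applicants and ties of its steps. Every tie of every applicant occurs exactly once, and the ties of each applicant occur in her order of preference. The \emph{signature} of a matching $M$ is the vector $\chi(M)$ with entries $\chi_i(M)=|M(a_i)\cap T_i|$. A matching is \emph{optimal} if its signature is lexicographically maximum.

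\begin{lem}\label{l_correct}
The final candidates are precisely the optimal matchings, and each of them is a POM.
\end{lem}
\begin{proof}
Consider a candidate $M$ in the step for $(a,T)$. By the definitions of $E$ and of affordability, each child of $M$ is a matching, and it gives $a$ at least $v(M)$ courses of $T$. Conversely, let $M'\supseteq M$ be a matching and let $S=(M'(a)\cap T)\setminus M(a)$. Then $\cl_a(S)\subseteq M'(a)$, and every course in $M'(a)\setminus M(a)$ is undersubscribed in $M$. So $S$ is an affordable subset of $E$. Thus $|M'(a)\cap T|\le v(M)$, and if equality holds then $M'$ contains a child of $M$.

Let $M^*$ be optimal. We claim that after $i$ steps, (i) every candidate $M$ satisfies $\chi_l(M)\ge\chi_l(M^*)$ for all $l\le i$, and (ii) some candidate is contained in $M^*$. This is trivial for $i=0$. Assume it for $i-1$, let $M\subseteq M^*$ be a candidate, and let $v^*$ be the maximum of $v$ in step $i$. Then $\chi_i(M^*)\le v(M)\le v^*$. Each new candidate contains its parent and has $i$th entry at least $v^*$, which proves (i). If $v^*>\chi_i(M^*)$, a new candidate would have a larger signature than $M^*$. Hence $\chi_i(M^*)=v(M)=v^*$. So $M$ is retained and $M^*$ contains one of its children, proving (ii).

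By (i), all final candidates are optimal. The one contained in $M^*$ has the same signature, and hence the same cardinality, so it equals $M^*$.

Finally, suppose that $M'$ dominates $M^*$. Their signatures differ; let $i$ be the first position where they do. Then $T_i$ is the best tie of $a_i$ in which her two bundles have different numbers of courses. Since she does not prefer $M^*$, we have $\chi_i(M')>\chi_i(M^*)$. This contradicts the optimality of $M^*$.
\end{proof}

\subsection{The number of candidates}
Consider first a tie $\{c,c'\}$ in which each course is affordable but the pair is not. Writing $R=R_a(M)$, we have $f(\{c\})+f(\{c'\})\ge R$. So the values of $R_a$ in the two children add up to at most $R$, and repeated branching of this kind multiplies the number of candidates by at most $q(a)+1$ in total. To extend this argument to longer ties with the right exponent, we need a numerical inequality.

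\begin{lem}\label{l_num}
Let $2\le j<t$ be integers, and put $\alpha=\gamma(t-1,j)$, $\beta=\gamma(t-1,j-1)$ and $\gamma=\gamma(t,j)$. Then $0\le\alpha<\gamma$, $1\le\beta\le\gamma$, and
\[
z^\alpha+(z-1)^\beta\le z^\gamma\qquad(1\le z\le j+1).
\]
\end{lem}
\begin{proof}
Put $u=t-j$ and $\delta=\gamma-\alpha$. Writing the binomial coefficients as products gives
\[
\gamma=\sum_{i=1}^u\frac{\ln(1+j/i)}{\ln(j+1)},\qquad
\beta=\sum_{i=1}^u\frac{\ln(1+(j-1)/i)}{\ln j},\qquad
\delta=\frac{\ln(1+j/u)}{\ln(j+1)}.
\]
Hence $\beta\ge1$ and $0<\delta\le1$. For $i\ge1$ the function $y\mapsto\ln(1+(e^y-1)/i)$ is convex and vanishes at $0$, so its ratio to $y$ is non-decreasing for $y>0$. Comparing $y=\ln j$ with $y=\ln(j+1)$ gives $\beta\le\gamma$.

The required inequality is clear for $z=1$. For $z>1$ let
\[
D(z)=\ln(z^\gamma-z^\alpha)-\beta\ln(z-1).
\]
Pascal's identity gives $D(j+1)=0$, so it suffices to prove that $D'\le0$ on $(1,j+1]$. Differentiating,
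\[
H(z):=z(z-1)D'(z)=(\gamma-\beta)(z-1)+\delta\,\frac{z-1}{z^\delta-1}-\beta.
\]
As $\gamma\ge\beta$ and $z^\delta$ is concave, $H$ is non-decreasing. It therefore remains to show that $H(j+1)\le0$.

For a positive integer $v$ define
\begin{align*}
G(v)&=\int_0^v\ln(1+j/x)\,dx=(v+j)\ln(v+j)-v\ln v-j\ln j,\\
K(v)&=\sum_{i=1}^v\ln(1+(j-1)/i),
\end{align*}
so that $\beta=K(u)/K(1)$. Since $(j+1)^\delta=1+j/u$, we have $H(j+1)=\gamma j+\delta u-\beta(j+1)$. Also $\gamma\ln(j+1)=\beta\ln j+\ln(t/j)$ and $\delta\ln(j+1)=\ln(t/u)$. Hence
\[
H(j+1)\ln(j+1)=G(u)-\beta G(1),
\]
and we must prove that
\begin{equation}\label{e_GK}
G(u)K(1)\le K(u)G(1).
\end{equation}

For $s>0$ put
\[
\phi_v(s)=\sum_{i=0}^{v-1}e^{-is},\qquad
\omega(s)=\frac{(1-e^{-s})(1-e^{-js})}{s^2},
\]
\[
\psi(s)=\frac{s/2}{\sinh(s/2)}\cdot\frac{\sinh((j-1)s/2)}{\sinh(js/2)}.
\]
Then $\psi(s)\omega(s)=e^{-s}(1-e^{-(j-1)s})/s$. Frullani's formula $\ln(1+b/x)=\int_0^\infty e^{-xs}(1-e^{-bs})\,ds/s$ now yields
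\[
G(v)=\int_0^\infty\phi_v\,\omega\,ds,\qquad K(v)=\int_0^\infty\phi_v\,\psi\,\omega\,ds.
\]
The function $\phi_u$ is non-increasing. So is $\psi$: its first factor is decreasing, and its second factor has negative logarithmic derivative because $x\coth x$ is increasing. Both functions are bounded and $\omega$ is integrable. As in Chebyshev's integral inequality,
\begin{align*}
0&\le\int_0^\infty\!\!\int_0^\infty(\phi_u(s)-\phi_u(s'))(\psi(s)-\psi(s'))\,\omega(s)\omega(s')\,ds\,ds'\\
&=2\big(K(u)G(1)-G(u)K(1)\big).
\end{align*}
This is \eqref{e_GK}.
\end{proof}

Recall that a set function $\lambda$ is \emph{supermodular} if $\lambda(S)+\lambda(S')\le\lambda(S\cup S')+\lambda(S\cap S')$ for all $S$ and $S'$, and \emph{submodular} if $-\lambda$ is supermodular.

\begin{lem}\label{l_kraft}
Let $|E|=t$ and $1\le j\le t$. Let $\lambda:2^E\to[0,1]$ be non-increasing and supermodular, with $\lambda(\emptyset)=1$ and $\lambda(S)=0$ whenever $|S|>j$. Let $\mathcal S$ be the family of $j$-subsets of $E$ on which $\lambda$ is positive. Then
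\[
\sum_{S\in\mathcal S}\lambda(S)^{\gamma(t,j)}\le1.
\]
\end{lem}
\begin{proof}
We use induction on $t$, and write $\gamma=\gamma(t,j)$. The claim is trivial if $j=t$ or $\mathcal S$ is empty. Otherwise choose $S_0\in\mathcal S$ with $\mu=\lambda(S_0)$ maximum. If $\mu\le1/(j+1)$, the sum is at most $\binom tj(j+1)^{-\gamma}=1$. So assume that $\mu>1/(j+1)$. For any $x\notin S_0$, supermodularity gives
\begin{equation}\label{e_x}
\lambda(\{x\})\le\lambda(S_0\cup\{x\})+\lambda(\emptyset)-\lambda(S_0)=1-\mu.
\end{equation}

If $j=1$, then $\gamma=\log_2t\ge1$ and the sum is at most $\mu^\gamma+(t-1)(1-\mu)^\gamma$. This expression is convex in $\mu$ and equals 1 at $\mu=1/2$ and at $\mu=1$, so it is at most 1.

Let $j\ge2$, fix $x\notin S_0$, and take $\alpha$ and $\beta$ as in Lemma \ref{l_num}. Apply the induction hypothesis on $E\setminus\{x\}$, first to the restriction of $\lambda$, and then, with $j-1$ in place of $j$, to $S\mapsto\lambda(S\cup\{x\})/\lambda(\{x\})$. Together with \eqref{e_x} this gives
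\[
\sum_{S\in\mathcal S,\ x\notin S}\lambda(S)^\alpha\le1,\qquad
\sum_{S\in\mathcal S,\ x\in S}\lambda(S)^\beta\le(1-\mu)^\beta.
\]
(If $\lambda(\{x\})=0$, the second sum is empty.) Now $\lambda(S)\le\mu$ on $\mathcal S$, and $\alpha,\beta\le\gamma$. With $z=1/\mu\in[1,j+1]$, Lemma \ref{l_num} gives
\[
\sum_{S\in\mathcal S}\lambda(S)^\gamma\le\mu^{\gamma-\alpha}+\mu^{\gamma-\beta}(1-\mu)^\beta=\frac{z^\alpha+(z-1)^\beta}{z^\gamma}\le1.\qedhere
\]
\end{proof}

We now attach a measure to each candidate, as is customary in the analysis of branching algorithms \cite{FK10}. The candidates of an execution form a rooted \emph{search tree}. Its nodes at depth $i$ are the candidates after $i$ steps, and its leaves are the discarded and the final candidates. Define the \emph{weight} of a node by
\[
W(M)=\prod_{a\in A}R_a(M)^{\gamma_{t_a}}\ge1.
\]
The weight of the root is the number $Q$ in \eqref{e_Q}. An \emph{antichain} is a set of nodes none of which is an ancestor of another.

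\begin{lem}\label{l_weight}
Every antichain $\mathcal A$ in the search tree has total weight at most $Q$. Consequently $|\mathcal A|\le Q$, and $\sum_{M\in\mathcal A}R_a(M)\le Q$ for each applicant $a$ with $t_a\ge2$.
\end{lem}
\begin{proof}
For the first statement it suffices to show that the children of a node $M$ have total weight at most $W(M)$. This is clear if $j(M)=0$. Otherwise let $a$, $E$ and $f$ be as in the definition of the step, put $R=R_a(M)$, and define
\[
\lambda(S)=1-\min\{f(S),R\}/R\qquad(S\subseteq E).
\]
The number $f(S)$ is the size of the union of the sets $\cl_a(\{c\})\setminus M(a)$ over $c\in S$, so $f$ is non-decreasing and submodular. Adding $c$ to $S$ increases $\min\{f,R\}$ by
\[
\min\big\{f(S\cup\{c\})-f(S),\ \max\{0,R-f(S)\}\big\},
\]
which is non-negative and non-increasing in $S$. Hence $\lambda$ is non-increasing and supermodular. Also $\lambda(\emptyset)=1$, and $\lambda(S)>0$ exactly when $S$ is affordable. So Lemma \ref{l_kraft} applies with $j=j(M)$. The child given by $S$ has weight $\lambda(S)^{\gamma_{t_a}}W(M)$, and $\gamma_{t_a}\ge\gamma(|E|,j(M))$. This proves the first statement. The others follow because $W(M)\ge1$, and $W(M)\ge R_a(M)$ when $t_a\ge2$.
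\end{proof}

\subsection{The running time}
\begin{thm}\label{t_main}
For every instance of {\sc caprt} and every policy, {\sf SM-CAPRT} returns a POM and never holds more than $Q$ candidates in $\FF$. It can be implemented to run in time
\[
O\big((2^t+\qm)\,Q\,(L+\Delta)\big).
\]
For the empty policy its running time is
\[
O\big((\qm+(2^t+\log\qm)\,Q)\,(L+\Delta)\big).
\]
\end{thm}
\begin{proof}
The first sentence follows from Lemmas \ref{l_correct} and \ref{l_weight}. For the implementation, we store with each candidate its incidence vector on the $L$ acceptable pairs, the number of places used on each course, the values $R_a$, and a pointer to one table for each applicant. This record has size $O(L)$.

\emph{Tables.} A table for $a$ built at a node $M_0$ lists, for each $c\in P(a)$, the set $\cl_a(\{c\})\setminus M_0(a)$, provided that this set has fewer than $R_a(M_0)$ elements. Otherwise $c$ is \emph{marked}. A marked course satisfies $|M_0(a)\cup\cl_a(\{c\})|>q(a)$, so it belongs to no affordable set at $M_0$ or at any descendant of $M_0$.

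To build a table, process the strongly connected components of $D_a$ in reverse topological order. Each component is either contained in $M_0(a)$, in which case its set is empty, or disjoint from $M_0(a)$. In the latter case it is marked if one of its successors is marked. If none is, we form the union of the component with the sets of its successors, using a scratch array to remove duplicates, and mark the component if the union is too large. Each vertex and arc costs $O(R_a(M_0))$, so the table takes time $O(R_a(M_0)(|P(a)|+\Delta_a))$.

We build all tables at the root, in time $O(\qm(L+\Delta))$. A child inherits the tables of its parent, except that the table of an applicant $a$ with $t_a\ge2$ is rebuilt whenever $\lfloor\log_2R_a\rfloor$ decreases. For a fixed $a$ and a fixed new value of $\lfloor\log_2R_a\rfloor$, the nodes where this happens form an antichain. By Lemma \ref{l_weight} they cost $O(Q(|P(a)|+\Delta_a))$ together. All rebuilding therefore takes time $O(Q(1+\log\qm)(L+\Delta))$.

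\emph{Steps.} Consider the step for $(a,T)$, and suppose first that $t_a\ge2$. At a candidate $M$, each set in the table of $a$ has fewer than $2R_a(M)$ elements. So in time $O(2^t|T|R_a(M))$ we can test every set of unmarked courses in $T$, compute $v(M)$, and list the pairs added in each child. By Lemma \ref{l_weight} the step costs $O(2^t|T|Q)$ over all candidates. Such steps cost $O(2^tQL)$ in total.

If $t_a=1$, the step costs $O(\qm)$ per candidate, using the table built at the root. Such steps cost $O(\qm QL)$ in total. Under the empty policy they all precede the first branching, and cost only $O(\qm L)$.

\emph{Copying.} One child of each retained candidate reuses the record of its parent, and the other children receive copies. The number of copies is one less than the number of leaves of the search tree. As the leaves form an antichain, copying costs $O(QL)$.

Reading the policy takes time $O(L)$. Adding these estimates gives both bounds.
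\end{proof}

Since $\qm\le n$, we obtain the following.

\begin{cor}\label{c_fixed}
If all lists are strict, a POM can be found in time $O(\qm(L+\Delta))$. For fixed $k\ge1$ and $t\ge2$, if at most $k$ lists are non-strict and all ties have length at most $t$, a POM can be found in time $O(n^{k\gamma_t+1}\log n)$.
\end{cor}

The bound on the number of candidates cannot be lowered for any $t$.

\begin{example}\label{ex_sharp}
Let $t\ge2$, choose $j$ with $\gamma(t,j)=\gamma_t$, and let $h\ge1$. A \emph{chain} is a sequence of courses, each of which requires the next. An applicant of capacity $q=(j+1)^h-1$ has, on each level $\ell=1,\dots,h$, $t$ chains of $(j+1)^{h-\ell}$ courses. All chains are disjoint. The $t$ courses in the same position on the chains of one level form a tie. Her list begins with the ties of first courses, in order of level.

If she takes $j$ whole chains on each level before $\ell$, she has $(j+1)^{h-\ell+1}-1$ places left. This is enough for $j$ chains on level $\ell$, but not for $j+1$. So her best bundles consist of exactly $j$ chains from every level, and there are $\binom tj^h=(q+1)^{\gamma_t}$ of them. A disjoint union of such instances has exactly $Q$ optimal matchings. \qed
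\end{example}

\subsection{Ties between courses without prerequisites}
Call an applicant $a$ \emph{simple} if no course in any of her ties of length at least two has an outgoing arc in $D_a$. Simple applicants can be handled by network flows, in the spirit of \cite{CEFMMM16}.

\begin{cor}\label{c_simple}
Let $t'$ and $Q'$ be defined like $t$ and $Q$, but over the applicants who are not simple, with $t'=Q'=1$ if there are none. Then a POM can be found in time $2^{t'}Q'n^{O(1)}$.
\end{cor}
\begin{proof}
Run {\sf SM-CAPRT} on the non-simple applicants alone. By Lemma \ref{l_correct} and Theorem \ref{t_main} this lists all their optimal matchings, of which there are at most $Q'$. Extend the signature by appending the ties of each simple applicant, in her order of preference. An optimal matching for the extended signature is a POM, as in Lemma \ref{l_correct}, and its restriction to the non-simple applicants is on our list. So it suffices, for each matching on the list, to find an optimal matching of the simple applicants to the remaining places, and then to keep the best result.

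We maximise the entries of their signature one at a time. For this it is enough to solve the following problem in polynomial time: given a demand $v_{a,T}\in\{0,\dots,|T|\}$ for each tie $T$ of each simple applicant $a$, find a matching with $|M(a)\cap T|\ge v_{a,T}$ for all $a$ and $T$, if one exists.

Call a pair $(a,c')$ \emph{forced} if $c'\in\cl_a(T)$ for some singleton tie $T$ with $v_{a,T}=1$. Form a network with the following arcs:
\begin{itemize}\itemsep0pt
\item from the source to $a$, with capacity $q(a)$;
\item from $a$ to a node $(a,T)$, with lower bound $v_{a,T}$ and capacity $|T|$;
\item from $(a,T)$ to each $c\in T$, with capacity 1, and with lower bound 1 if $(a,c)$ is forced;
\item from $c$ to the sink, with capacity equal to the number of remaining places on $c$.
\end{itemize}
A matching that meets the demands gives a feasible flow. Conversely, take the pairs used by an integral feasible flow and delete the unforced pairs in singleton ties. All demands are still met. The prerequisites of a forced pair are forced, and the other remaining pairs have no prerequisites. So the result is a matching. An integral feasible flow can be found in polynomial time whenever a feasible flow exists.
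\end{proof}

\section{Lower bounds}\label{s_lower}
In this section we show that both exponents implied by Corollary \ref{c_fixed}, namely $2$ for strict lists and $k\gamma_t+1$ otherwise, are optimal under SETH. Throughout, $w$ is fixed and $\Phi$ is a CNF formula with $\nu$ variables and $m=O(\nu^w)$ clauses, each with at most $w$ literals.

\subsection{Strict lists}
Here we need only a small modification of Borassi's reduction \cite{Bor16} for counting reachable vertices.

\begin{thm}
Let $\rho\ge1$. If a POM can be found in time $O(n^\rho)$ for one applicant with a strict list and acyclic prerequisites, then $s_w\le\rho/2$ for every $w$. Hence SETH implies that $\rho\ge2$.
\end{thm}
\begin{proof}
Assume that $\nu$ is even and split the variables into halves. Create a course $u_x$ for each assignment $x$ to the first half, a course $v_y$ for each assignment $y$ to the second half, and courses $c_K,c'_K$ for each clause $K$. Let $u_x\to c'_K$ if $x$ makes a literal of $K$ true, and $u_x\to c_K$ otherwise. Let $c_K\to v_y$ if $y$ makes no literal of $K$ true. Then
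\[
|\cl(\{u_x\})|=1+m+|\{y:(x,y)\text{ does not satisfy }\Phi\}|.
\]
The applicant has capacity $m+2^{\nu/2}$, accepts all courses and ranks the $u_x$ first. She receives some $u_x$ in a POM if and only if $\Phi$ is satisfiable. The instance has size $O(m2^{\nu/2})$.
\end{proof}

\subsection{Lists with ties}
We use the best bundles of Example \ref{ex_sharp} to encode truth assignments. All applicants but one spend their remaining capacity on a prize. The applicant who misses the prize can obtain one of a set of further courses only if the encoded assignment extends to a satisfying one. The construction is symmetric, so it does not matter which applicant this is.

\begin{thm}\label{t_lower}
Fix $k\ge1$, $t\ge2$ and $\rho\ge1$, and put $\kappa=k\gamma_t+1$. Suppose that a POM can be found in time $O(n^\rho)$ in instances with $k$ applicants, ties of length at most $t$, and acyclic prerequisites common to all applicants. Then $s_w\le\rho/\kappa$ for every $w$. Hence SETH implies that $\rho\ge k\gamma_t+1$, and ETH implies that $\rho\ge c\,kt/\log_2t$ for an absolute constant $c>0$.
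\end{thm}
\begin{proof}
Choose $j<t$ with $\gamma(t,j)=\gamma_t$. Write $[t]=\{1,\dots,t\}$ and $d=\binom tj=(j+1)^{\gamma_t}$. Fix an integer $g>k$, and let $h$ be the least positive multiple of $g$ with $(\kappa-k/g)\,h\log_2(j+1)\ge\nu$. Then
\begin{equation}\label{e_size}
(j+1)^h=O\big(2^{\nu/(\kappa-k/g)}\big).
\end{equation}

\emph{Encoding the variables.} We use the familiar device of encoding variables in groups (see, e.g., \cite{LMS18}). Let $A$ be a set of $k$ applicants. A \emph{digit} is a pair $(b,\ell)\in A\times[h]$, and its possible \emph{values} are the $d$ subsets of $[t]$ of size $j$. Partition the digits into groups of $g$. For each group, fix a surjection from its $d^g$ tuples of values onto the assignments to its own block of $\lfloor g\log_2d\rfloor$ Boolean variables. Let $Y$ be the set of assignments to a further $\lceil h\log_2(j+1)\rceil$ variables. The total number of variables represented is at least
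\[
kh\log_2d-kh/g+h\log_2(j+1)\ge(\kappa-k/g)\,h\log_2(j+1)\ge\nu.
\]
After adding unused variables to $\Phi$, we may therefore describe every truth assignment by a pair $(x,y)$, where $x$ gives a value to each digit and $y\in Y$.

The \emph{scope} of a clause $K$ consists of the digits in those groups that encode a variable of $K$. It has at most $wg$ digits. A \emph{pattern} for $K$ gives a value to each digit in its scope; an empty scope has one pattern. Let $x|_K$ be the pattern induced by $x$. Whether $(x,y)$ satisfies $K$ depends only on $x|_K$ and $y$. Let $\Theta$ be the number of pairs $(K,\pi)$, where $\pi$ is a pattern for $K$. Then $m\le\Theta\le md^{wg}$.

For applicants $a,b$ and $S\subseteq[t]$, write $S^{ab}=S$ if $a=b$, and $S^{ab}=[t]\setminus S$ otherwise.

\emph{The instance.} Put
\[
B=hj+2(k-1)h(t-j)+(\Theta-m)+2,
\]
and give each applicant capacity $q=B(j+1)^h-1$. The courses are as follows. All have capacity 1, except those in (ii).
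\begin{itemize}
\item[(i)] For each $a\in A$, $\ell\in[h]$ and $e\in[t]$ there is a chain of $B(j+1)^{h-\ell}$ courses. Its first course is the \emph{selector} $s(a,\ell,e)$ and its last course is the \emph{flag} $f(a,\ell,e)$.
\item[(ii)] There is one chain of $B-1$ courses, each of capacity $k-1$. Its first course is the \emph{prize} $p$. This chain is omitted if $k=1$.
\item[(iii)] For each $a\in A$, clause $K$ and pattern $\pi$ for $K$, there is a \emph{token} $\tau(a,K,\pi)$, which has no prerequisites.
\item[(iv)] For each $a\in A$, digit $(b,\ell)$ and $e\in[t]$ there is a \emph{mirror} $r(a,b,\ell,e)$. It requires $s(a,\ell,e)$ if $b=a$, and $f(b,\ell,e)$ if $b\ne a$. It also requires each token $\tau(a,K,\pi)$ for which $(b,\ell)$ is in the scope of $K$ and $e\notin\pi(b,\ell)^{ab}$.
\item[(v)] For each $a\in A$ and $y\in Y$ there is a \emph{target} $z(a,y)$. It requires each token $\tau(a,K,\pi)$ for which $(\pi,y)$ does not satisfy $K$.
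\end{itemize}
These prerequisites are acyclic and the same for everybody. The list of applicant $a$ consists of the following, in this order:
\begin{enumerate}\itemsep0pt
\item the ties $\{s(a,\ell,e):e\in[t]\}$ for $\ell=1,\dots,h$;
\item the prize;
\item the ties $\{r(a,b,\ell,e):e\in[t]\}$, one for each digit $(b,\ell)$;
\item her targets, in any strict order;
\item the other courses on her chains, where the $t$ courses with the same level and position form a tie;
\item the rest of the prize chain, her tokens and the flags of the other applicants, in any strict order.
\end{enumerate}
Every prerequisite of an acceptable course is acceptable. The size of the instance, and the time to construct it, are $(j+1)^h\nu^{O(1)}$.

\emph{Best bundles.} Call a feasible bundle \emph{complete} if it has exactly $j$ selectors on every level. The chains of $j$ selectors on each level before $\ell$ leave $B(j+1)^{h-\ell+1}-1$ places, which is too few for $j+1$ selectors on level $\ell$. Hence every complete bundle is preferred to every incomplete one. The selector chains of a complete bundle leave $B-1$ places, which the prize chain fills exactly. So, for $k\ge2$, the best bundles of an applicant are the complete bundles containing $p$. She is indifferent between them, by item 5 of her list.

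\emph{Canonical matchings.} Given $a\in A$ and values $x$ for the digits, define $M_{a,x}$ as follows. Each applicant $b$ receives the selectors $s(b,\ell,e)$ with $e\in x(b,\ell)$. Each $b\ne a$ also receives the prize. Applicant $a$ receives the mirrors $r(a,b,\ell,e)$ with $e\in x(b,\ell)^{ab}$, for all digits $(b,\ell)$. Finally, everybody receives all prerequisites of these courses.

The flags of $b\ne a$ that $a$ needs lie on chains that $b$ does not take, so the course capacities are respected. Applicant $a$ receives $\tau(a,K,\pi)$ if and only if $x(b,\ell)^{ab}\not\subseteq\pi(b,\ell)^{ab}$ for some digit $(b,\ell)$ in the scope of $K$. These two sets have equal size, so the condition says that $\pi\ne x|_K$. Thus she has all her tokens except the $m$ tokens $\tau(a,K,x|_K)$.

Besides her selector chains, she therefore has $hj+(k-1)h(t-j)$ mirrors, $(k-1)h(t-j)$ flags of others and $\Theta-m$ tokens. This makes $B-2$ courses. So $M_{a,x}$ is a matching in which $a$ has a complete bundle with exactly one free place, and everybody else has a best bundle. Moreover,
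\begin{equation}\label{e_target}
M_{a,x}\cup\{(a,z(a,y))\}\text{ is a matching}\iff(x,y)\text{ satisfies }\Phi,
\end{equation}
because $z(a,y)$ requires the missing token $\tau(a,K,x|_K)$ precisely when $(x,y)$ does not satisfy $K$.

\emph{Arbitrary POMs.} Let $M$ be any POM. We claim that $\Phi$ is satisfiable if and only if $M$ assigns a target.

If some applicant $a$ had an incomplete bundle, any $M_{a,x}$ would dominate $M$. So all bundles in $M$ are complete, and their selectors define values $x$ for the digits. An applicant with the prize has no room for a target. At least one applicant does not have the prize; let $a$ be any such applicant.

She can hold $r(a,b,\ell,e)$ only if $e\in x(b,\ell)^{ab}$. For $b=a$ this is because she must hold the corresponding selector, and for $b\ne a$ it is because $b$ must not hold the corresponding flag. If she lacked any of these permitted mirrors, $M_{a,x}$ would dominate $M$. Hence $M(a)\supseteq M_{a,x}(a)$, these two bundles contain the same mirrors, and $M(a)$ has at most one further course.

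If she has a target $z(a,y)$, then all its prerequisites lie in $M_{a,x}(a)$, so $(x,y)$ satisfies $\Phi$ by \eqref{e_target}. Conversely, suppose that $(x',y')$ satisfies $\Phi$ but that she has no target. By \eqref{e_target}, $M'=M_{a,x'}\cup\{(a,z(a,y'))\}$ is a matching. It gives every other applicant a best bundle. It gives $a$ a target, and the same number of courses as $M$ in each tie preceding the targets. So $M'$ dominates $M$, a contradiction. This proves the claim.

By \eqref{e_size}, we can thus decide $\Phi$ in time $2^{\rho\nu/(\kappa-k/g)}\nu^{O(1)}$. Since $g$ may be arbitrarily large, $s_w\le\rho/\kappa$. Letting $w\to\infty$ gives the consequence of SETH, and taking $w=3$ gives that of ETH.
\end{proof}

\section{Open problems and directions for future research}\label{s_open}
\begin{enumerate}
\item {\bf Restricted dependencies.} The instances in Theorem \ref{t_lower} contain many courses with shared prerequisites. Can the exponent be lowered if there are only corequisites, or if the prerequisites form disjoint chains? By Example \ref{ex_sharp}, an algorithm for chains with exponent below $k\gamma_t$ would have to avoid listing all optimal matchings.
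\item {\bf Other tractable cases.} Corollary \ref{c_simple} allows arbitrarily many applicants with ties, provided that the tied courses have no prerequisites. It would be useful to know how far this condition can be relaxed before the hardness of Theorem \ref{t_np} takes over.
\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{BC22} P. Bir\'o and G. Cs\'aji. Strong core and Pareto-optimal solutions for the multiple partners matching problem under lexicographic preferences. arXiv:2202.05484, 2022.
\bibitem{Bor16} M. Borassi. A note on the complexity of computing the number of reachable vertices in a digraph. arXiv:1602.02129, 2016.
\bibitem{CEFMMM16} K. Cechl\'arov\'a, P. Eirinakis, T. Fleiner, D. Magos, D. Manlove, I. Mourtos, E. Oce\v{l}\'akov\'a and B. Rastegari. Pareto optimal matchings in many-to-many markets with ties. \emph{Theory of Computing Systems}, 59:700--721, 2016.
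\bibitem{CEFMMP14} K. Cechl\'arov\'a, P. Eirinakis, T. Fleiner, D. Magos, I. Mourtos and E. Potpinkov\'a. Pareto optimality in many-to-many matching problems. \emph{Discrete Optimization}, 14:160--169, 2014.
\bibitem{CF17} K. Cechl\'arov\'a and T. Fleiner. Pareto optimal matchings with lower quotas. \emph{Mathematical Social Sciences}, 88:3--10, 2017.
\bibitem{CKM} K. Cechl\'arov\'a, B. Klaus and D.F. Manlove. Pareto optimal matchings of students to courses in the presence of prerequisites. arXiv:1603.00858, 2016.
\bibitem{FK10} F.V. Fomin and D. Kratsch. \emph{Exact Exponential Algorithms}. Springer, 2010.
\bibitem{GJ79} M.R. Garey and D.S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{HMW24} H. Hosseini, A. Mammadov and T. W\c{a}s. Almost envy-freeness under weakly lexicographic preferences. arXiv:2404.19740, 2024.
\bibitem{IP01} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62:367--375, 2001.
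\bibitem{KMRZ14} P. Krysta, D. Manlove, B. Rastegari and J. Zhang. Size versus truthfulness in the House Allocation problem. In \emph{Proceedings of the 15th ACM Conference on Economics and Computation}, 2014.
\bibitem{LMS18} D. Lokshtanov, D. Marx and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. \emph{ACM Transactions on Algorithms}, 14(2), 2018.
\end{thebibliography}
\end{document}
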